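# Learning Minimum-Size BDDs: A Short Proof via Skeletons

Claude

*Autonomous unpublished manuscript*

## Abstract

Komusiewicz, Schidler, Sommer, Sorge, and Staus [ICML 2025] showed that a binary decision diagram (BDD) with at most $s$ inner vertices that correctly classifies $n$ labeled examples can be found, if one exists, in $\mathcal O((6s^2\delta D)^s\cdot sn)$ time. Here $D$ is the largest domain size, $\delta$ is the largest Hamming distance between two examples, and the time to read the input is not counted. Their proof grows a diagram annotated with witnesses and maintains an embedding of it into an optimal one. We give a short, self-contained proof that needs neither witnesses nor embeddings. We guess the graph of the BDD and then fill in its tests one at a time, while the vertices that are still empty treat every example like one fixed reference example. The proof works for any number of classes and lowers the constant $6$ in the base to $4$ at the cost of one factor $s$.

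## 1. Introduction

A binary decision diagram (BDD) classifies an example by routing it through a directed acyclic graph. Each inner vertex compares one feature with a threshold, and each leaf names a class. Since paths may merge, a BDD can be much smaller than a decision tree for the same data. Small diagrams are easier to store and to interpret, so one would like to minimize the *size*, that is, the number of inner vertices. This problem is NP-hard.

For decision trees, Ordyniak & Szeider (2021) obtained an algorithm that is efficient when the size $s$, the domain size $D$, and the Hamming distance $\delta$ between examples are small. Komusiewicz et al. (2023) improved the running time with *witness trees*, which are grown by repeatedly repairing a misclassified, or *dirty*, example. Ordyniak et al. (2024) developed a general framework of this kind and applied it to BDDs, with $2^{\mathcal O(s^2)}$ as the dependence on $s$ alone. Komusiewicz et al. (2025) reduced this dependence to $2^{\mathcal O(s\log s)}$.

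Their proof is the only one of their bound that we know. It introduces BDDs with merge vertices and witness sets on the arcs, three kinds of refinements, and a notion of embedding. A long case analysis then shows that some refinement preserves an embedding into an optimal diagram. All of this is needed because the graph changes during the search. We show that the graph can be fixed beforehand within the same time bound.

**Problem statements.** We study the following problem; the formal definitions are in Section 2.

> BOUNDED-SIZE BDD (BSBDD)
> *Instance:* Labeled examples $(E,\lambda)$ and a size bound $s$.
> *Task:* Compute a BDD of size at most $s$ without dirty examples, or report that there is none.

In ERROR BSBDD, up to $t$ examples may be dirty. In BOUNDED-SIZE OBDD, the diagram must be *ordered*: for some linear order of the tests, which is not prescribed, the tests increase along every path.

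**Methods.** We fix a reference example $z$. Every example behaves like $z$ in all but at most $\delta D$ tests. We guess the graph of the solution and let each vertex that has no test yet send all examples in the direction that $z$ would take. If an example is now dirty, then one of the missing tests must distinguish it from $z$, which leaves at most $\delta D$ candidates. We need not guess *where* this test belongs, because the vertices of the solution can be numbered in the order in which their tests are found.

The ingredients have precedents. Branching on a dirty example is taken from the works of Komusiewicz et al. (2023; 2025) and Ordyniak et al. (2024). Enumerating the graph is the first step of the brute-force algorithm of Komusiewicz et al. (2025, Theorem 3.1). We recall from Ordyniak & Szeider (2021) the idea of limiting the candidate features by comparing examples with one fixed assignment. Treating undiscovered attributes as zero, so that a mistake exposes a relevant one, is familiar from learning in infinite attribute spaces (Blum, 1992; Blum et al., 1995). Our contribution is to combine these ideas with the numbering argument, which makes the witness machinery unnecessary for the running-time bound.

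**Results.** We prove that, after the input has been read, BSBDD can be solved in $\mathcal O((4s^2\delta D)^s\cdot s^2n)$ time for any number of classes (Theorem 3.3). This implies the main theorem of Komusiewicz et al. (2025, Theorem 3.3). The proof uses no earlier result and is complete at the end of Section 3.1. In Section 3.2 we adapt it to the case where $\delta$ is measured only between examples of different classes, to ordered BDDs, and to errors. For errors, we match the known bound when there are at most $s+1$ classes.

## 2. Preliminaries

We write $[m]=\{1,\dots,m\}$. A *data set* consists of a set $E\subseteq\mathbb R^d$ of $n$ *examples*, listed in a fixed order, and a labeling $\lambda\colon E\to\Sigma$. Here $\Sigma$ is the set of classes that occur, and $k=|\Sigma|$. Let $D$ be the largest number of distinct values that the examples take in one dimension. Let $\delta$ be the largest number of dimensions in which two examples differ. To exclude trivial instances, we assume $s\ge1$ and $k\ge2$. In particular, $\delta D\ge2$.

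A *cut* is a pair $(i,h)$, where $i\in[d]$ and $h$ is a value, other than the largest, that occurs in dimension $i$. An example $e$ lies on its *left side* if $e[i]\le h$ and on its *right side* otherwise. Any other threshold either splits $E$ in the same way as a cut or does not split $E$ at all.

A *BDD* is a directed acyclic graph in which all vertices are reachable from a root. Each vertex is either a *split vertex* $v$, which has a cut $\mathsf{cut}(v)$ and distinct left and right children, or a *leaf*, which has a class. Different leaves have different classes. The *size* is the number of split vertices. An example starts at the root, moves at each split vertex to the child on its side of the cut, and receives the class of the leaf that it reaches. It is *dirty* if this class differs from its label. A BDD without dirty examples is *perfect*.

To *bypass* a vertex in favor of one of its children means to delete the vertex and let that child take its place as the root or as the end of its incoming arcs. We may assume that all leaves have classes in $\Sigma$. Indeed, we can relabel any other leaf, identify leaves of equal class, and bypass split vertices whose children coincide. This increases neither the size nor the number of dirty examples.

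Comparisons and array accesses take constant time. The bound of Komusiewicz et al. (2025) has no term depending on $d$, and we likewise do not count the $\mathcal O(nd)$ time for one pass over the input. All other preprocessing is counted.

## 3. Skeleton-BDD-Algorithm

Trying all graphs and all cuts solves BSBDD, but it takes up to $dD$ choices per split vertex. We keep the first part of this approach and reduce the second to $\delta D$ choices per split vertex.

### 3.1. A simple Algorithm to solve BSBDD

Fix any *reference example* $z\in E$. For $e\in E$, let $C(e)$ be the set of cuts that have $e$ and $z$ on different sides. Such a cut lies in one of the at most $\delta$ dimensions in which $e$ and $z$ differ, so

$$|C(e)|\le\delta D. \tag{1}$$

A *skeleton* $K$ has the vertex set $[s]\cup\Sigma$, where the union is disjoint. It specifies a root and, for each $v\in[s]$, a *default child* and a *detour child*, such that the resulting arcs form no cycle. The two children may coincide, and vertices may be unreachable.

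For cuts $c_1,\dots,c_j$ with $0\le j\le s$, the *partial diagram* $K(c_1,\dots,c_j)$ classifies an example $e$ as follows. The example starts at the root. At a vertex $v\in[s]$, it moves to the detour child if $v\le j$ and $c_v\in C(e)$, and to the default child otherwise. It stops when it reaches a class. We call the vertices $j+1,\dots,s$ *empty*, and we define dirty examples as for BDDs.

**Observation 3.1.** *A partial diagram can be turned in $\mathcal O(s^2)$ time into a BDD of size at most $s$ that gives every example the same class.*

*Proof.* Go through $[s]$ in reverse topological order. Bypass a vertex in favor of its default child if it is empty or its children coincide. Then delete all unreachable vertices. Give each remaining $v\in[s]$ the cut $c_v$, and put its default child on the side of $c_v$ that contains $z$. $\square$

Our algorithm tries every skeleton and fills its vertices in the order $1,2,\dots,s$.

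**Algorithm 1:** `SkelBDD`

```text
Input:  A data set (E, λ) and a size bound s.
Output: A perfect BDD of size at most s, or ⊥ if there is none.

1  if k > s + 1 then output ⊥ and halt
2  forall skeletons K do Fill(K, ())
3  output ⊥ and halt

4  Procedure Fill(K, (c_1, ..., c_j))
5      if K(c_1, ..., c_j) has no dirty example then
           output the BDD from Observation 3.1 and halt
6      if j < s then
7          e ← the first dirty example of K(c_1, ..., c_j)
8          forall c ∈ C(e) do Fill(K, (c_1, ..., c_j, c))
```

**Lemma 3.2.** `SkelBDD` *outputs a perfect BDD of size at most $s$ if one exists, and $\bot$ otherwise.*

We first derive the main theorem and then prove the lemma.

**Theorem 3.3.** *After the input has been read, BSBDD can be solved in time*

$$\mathcal O\big((4s^2\delta D)^s\cdot s^2n\big)\ \subseteq\ \mathcal O\big((6s^2\delta D)^s\cdot sn\big).$$

*Proof.* While reading the input, we record the at most $\delta n$ entries in which an example differs from $z$. Comparing each of them with the at most $D$ distinct values of its dimension yields all cuts and all lists $C(e)$ in $\mathcal O(\delta Dn)$ time.

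A skeleton is given by $2s+1$ choices from $[s]\cup\Sigma$. Thus there are $(s+k)^{2s+1}$ candidates, and each is checked for cycles in $\mathcal O(s)$ time. For each skeleton, the recursion has depth at most $s$ and, by (1), at most $\delta D$ branches per call. Hence there are $\mathcal O((\delta D)^s)$ calls. A call routes $n$ examples through at most $s$ vertices each, which takes $\mathcal O(sn)$ time. Observation 3.1 is applied at most once. The total time is therefore

$$\mathcal O\big((s+k)^{2s+1}\cdot(\delta D)^s\cdot sn\big). \tag{2}$$

After Line 1 we have $k\le s+1$, and so

$$(s+k)^{2s+1}\le(2s+1)\Big(1+\frac1{2s}\Big)^{2s}(4s^2)^s\le 9s\,(4s^2)^s.$$

This gives the first bound. The second follows from $s\le(3/2)^s$. $\square$

*Proof of Lemma 3.2.* By Observation 3.1, any BDD that is output is perfect and has size at most $s$. Conversely, let $B$ be a perfect BDD of size $m\le s$. Its $2m$ arcs enter every vertex except the root, so it has at most $m+1$ leaves. Each class needs a leaf, so the algorithm passes Line 1.

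At each split vertex $v$ of $B$, call the child on $z$'s side of $\mathsf{cut}(v)$ the default child, and the other one the detour child. An example $e$ at $v$ then takes the detour if and only if $\mathsf{cut}(v)\in C(e)$. For a set $U$ of split vertices, let $B_U$ route examples as $B$ does, except that each split vertex outside $U$ sends all examples to its default child. We claim:

> $(*)$ If $e$ is dirty in $B_U$, then $\mathsf{cut}(v)\in C(e)$ for some split vertex $v\notin U$.

Otherwise, $B$ would also send $e$ to the default child at every split vertex outside $U$. Then $e$ would follow the same path in $B$ and in $B_U$, although $B$ classifies it correctly.

Start with $U_0=\emptyset$. As long as $B_{U_j}$ has a dirty example, let $e_j$ be the first one. Use $(*)$ to pick $v_{j+1}\notin U_j$ with $\mathsf{cut}(v_{j+1})\in C(e_j)$, and put $U_{j+1}=U_j\cup\{v_{j+1}\}$. Each step adds a new split vertex, so after some number $q\le m$ of steps no example is dirty in $B_{U_q}$.

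Now number the split vertices of $B$ by $1,\dots,m$ such that $v_j$ receives the number $j$ for each $j\in[q]$. Identify the leaves with their classes, and add unreachable vertices to obtain a skeleton $K$ on $[s]\cup\Sigma$. Put $c_j=\mathsf{cut}(v_j)$. For each $0\le j\le q$, the partial diagram $K(c_1,\dots,c_j)$ routes every example exactly as $B_{U_j}$ does. Consequently, for $j<q$ the call `Fill`$(K,(c_1,\dots,c_j))$ selects $e_j$ in Line 7, and one of its branches appends $c_{j+1}\in C(e_j)$. Unless the algorithm outputs a BDD earlier, it thus reaches `Fill`$(K,(c_1,\dots,c_q))$ and outputs one there. $\square$

### 3.2. Extensions of `SkelBDD` to further Problems

For two classes, (2) directly gives the better bound $\mathcal O((s^2\delta D)^s\cdot s^2n)$. We now consider three variants. As before, the running times exclude reading the input.

Some works measure the Hamming distance only between examples of *different* classes (Komusiewicz et al., 2023; Gahlawat & Zehavi, 2024). Let $\delta'\le\delta$ be the largest such distance. A more careful count of the skeletons shows that the bound of Komusiewicz et al. (2025) also holds for this smaller parameter.

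**Corollary 3.4.** *BSBDD can be solved in $\mathcal O((4.5\,s^2\delta'D)^s\cdot sn)$ time.*

*Proof.* We have $\delta\le2\delta'$, because two examples of the same class are both within distance $\delta'$ of any example of another class.

In the proof of Lemma 3.2, omit the unreachable vertices. Then $K$ is a skeleton on $[m]\cup\Sigma$ in which every vertex is the root or a child. It therefore suffices to run `Fill` on such skeletons, with $m$ in place of $s$, for each $m\in[s]$.

Such a skeleton maps $2m+1$ pointers (the root and the children) *onto* $[m]\cup\Sigma$. It is determined by listing the pointers in the order of their targets and marking the gaps at which the target changes. We enumerate these $(2m+1)!\cdot4^m$ descriptions and discard the invalid ones. By Stirling's formula, and since $16/\exp(2)<2.25$, their total number over all $m\le s$ is $\mathcal O((2.25\,s^2)^s)$. Each takes $\mathcal O((2\delta'D)^s\cdot sn)$ time. $\square$

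**Corollary 3.5.** *ERROR BSBDD with $k$ classes can be solved in $\mathcal O((s+k)^{2s+1}\cdot(\delta D(t+1))^s\cdot sn)$ time. For $k\le s+1$, this is $\mathcal O((6s^2\delta D(t+1))^s\cdot sn)$.*

*Proof.* Remove Line 1, and accept in Line 5 if at most $t$ examples are dirty. In Lines 7 and 8, branch over all cuts in $C(e)$ for each of the first $t+1$ dirty examples $e$. A solution $B$ classifies at least one of these examples correctly, and this is all that the proof of $(*)$ uses. We take that example as $e_j$ in the proof of Lemma 3.2, and stop once at most $t$ examples are dirty. Each call now has at most $\delta D(t+1)$ branches. $\square$

**Corollary 3.6.** *BOUNDED-SIZE OBDD can be solved in $\mathcal O((6s^2\delta D)^s\cdot s^2n)$ time.*

*Proof.* In Line 5, output the BDD only if it is ordered, and otherwise return from the call. To test this, form the directed graph on the cuts of the BDD that has an arc from $\mathsf{cut}(u)$ to $\mathsf{cut}(v)$ whenever the split vertex $v$ is a child of $u$. The BDD is ordered if and only if this graph is acyclic. Each call now takes $\mathcal O(sn+s^2)$ time.

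If $B$ in the proof of Lemma 3.2 is ordered, then so is the BDD obtained from $K(c_1,\dots,c_q)$, because it arises from $B$ by bypassing and deleting vertices. $\square$

## 4. Conclusion

The $\mathcal O((6s^2\delta D)^s\cdot sn)$ bound for BSBDD follows from two facts. A dirty example is separated from the reference example by a missing cut, and the vertices of a solution can be numbered in the order in which their cuts are found. The two factors of the running time then have separate sources: $\mathcal O(s\,(4s^2)^s)$ counts graphs, and $(\delta D)^s$ counts sequences of cuts.

Our simplification concerns the worst-case theorem. We have not implemented `SkelBDD`, and the witness algorithm, which does not enumerate graphs in advance, may well be better suited to pruning in practice. We also do not reprove the results of Komusiewicz et al. (2025) on strong extendability and ensembles. A natural question is whether $s^2$ in the base can be replaced by $\mathcal O(s)$, as is possible for decision trees (Komusiewicz et al., 2023).
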